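\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\RB}{\mathsf{B}}\newcommand{\RF}{\mathsf{F}}
\newcommand{\RG}{\mathsf{G}}\newcommand{\RJ}{\mathsf{J}}
\newcommand{\RK}{\mathsf{K}}\newcommand{\RO}{\mathsf{O}}
\newcommand{\RR}{\mathsf{R}}\newcommand{\RS}{\mathsf{S}}
\newcommand{\RT}{\mathsf{T}}\newcommand{\RU}{\mathsf{U}}
\newcommand{\RW}{\mathsf{W}}\newcommand{\RX}{\mathsf{X}}
\newcommand{\RY}{\mathsf{Y}}\newcommand{\RZ}{\mathsf{Z}}
\newcommand{\Rv}{\mathsf{v}}\newcommand{\Rd}{\mathsf{d}}
\newcommand{\hU}{\hat{\mathsf{U}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\JGK}{J_{\mathrm{GK}}}
\newcommand{\err}{\mathrm{err}}

\title{Multiterminal Source Simulation with Nearly No Discussion}
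\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several users observe as many samples of a finite correlated source as they like. They want to output $m$ independent samples of a finite target distribution, with or without secrecy from prescribed coalitions. We prove a dichotomy that holds for all two-user sources, for all hypergraphical sources, and for all multiterminal sources in which no active user has more G\'acs--K\"orner common information with the remaining users than all users have together. Either one target sample can be approximated arbitrarily well with no discussion, or there is a $\kappa>0$ such that every interactive scheme with at most $\kappa m$ nats of discussion has error at least $1-2e^{-\kappa m}$. For these sources, every impossibility theorem for non-interactive simulation is therefore also a linear lower bound on communication. As an application, we determine exactly which binary targets two users can simulate from a Gaussian source with sublinear discussion. For fair bits and Gaussian correlation $\rho$, the largest target correlation is $\frac{2}{\pi}\arcsin\rho$, whereas maximal correlation and hypercontractivity exclude only values above $\rho$. The constant $\kappa$ is not made explicit.
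\end{abstract}

\begin{IEEEkeywords}
Distributed source simulation; G\'acs--K\"orner common information; non-interactive simulation; direct product theorem; strong converse; hypergraphical source.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

G\'acs and K\"orner~\cite{gacs} showed that two users who cannot communicate obtain common randomness from correlated sources at a rate no higher than the entropy of their maximal common function. When that function is constant, Witsenhausen~\cite{witsenhausen} showed that they cannot agree on even one fair bit. Public discussion removes this obstruction~\cite{maurer,ahlswede,csiszar04}, but only if there is enough of it. Chan, Mukherjee, Vippathalla and Zhou~\cite{chan19} proved, for the general multiterminal source model, that discussion at asymptotically zero rate gives the same secret key rate as no discussion. A related two-user statement, with a genie in place of the discussion, is in~\cite[Corollary~3.3]{prabhakaran}.

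A key is only one of the distributions that users may wish to share. Generating an arbitrary target distribution with no discussion is known as \emph{non-interactive simulation}; see the survey~\cite{sudan}. Obstructions come from maximal correlation~\cite{witsenhausen}, from forward and reverse hypercontractivity~\cite{kamath}, and from Gaussian isoperimetry~\cite{borell}. For two users, the least error in simulating one target sample can be computed to any precision~\cite{ghazi,de}; see~\cite{wang} for recent bounds on the number of source samples needed, and~\cite{berg} for the simulation of long sequences. The version in which each user must learn nothing beyond its own output was introduced in~\cite{agarwal,khorasgani} and shown to be decidable in~\cite{bhushan}. For sources made of independent variables shared by subsets of users, there is a convergent hierarchy of obstructions~\cite{navascues}.

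Much less is known once a little discussion is allowed. Linear lower bounds on the discussion are available for keys~\cite{liu} and for particular conversions of cryptographic interest~\cite{ishai}. To our knowledge, it was not known whether an arbitrary obstruction to simulating one sample survives $o(m)$ bits of discussion spread over $m$ samples. The usual direct sum argument does not apply, because there are no inputs in which to embed a single instance. Each output may depend on all the source samples, and one discussed bit may affect all the outputs. Fixing the discussion conditions the source on an event of probability $e^{-o(m)}$, about which a single-sample statement such as Borell's inequality says nothing directly.

In this work, we show that every such obstruction survives, with an exponential strong converse and with no limit on the number of source samples. The result covers every finite target and every choice of coalitions from which the outputs must be hidden, including none. It holds for every finite two-user source. For more users, it holds under a condition on the G\'acs--K\"orner common information that is met by all sources of full support, and also for all hypergraphical sources. The proof does not rely on a measure of correlation. It turns a scheme with nearly no discussion into a single-sample scheme with none.

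Section~\ref{sec:problem} sets up the model. The results are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:discussion}, and the proofs are in the appendices.

\section{Problem formulation}
\label{sec:problem}

Let $V$ be a finite set of at least two users. The \emph{source} $\RZ_V=(\RZ_i\mid i\in V)$ has distribution $P$ on a finite alphabet. The \emph{target} is a distribution $Q$ on a finite alphabet $\prod_{i\in V}U_i$. A user is \emph{active} if $|U_i|\geq2$, and $A$ denotes the set of active users. We are also given a possibly empty family $\mcC$ of nonempty proper subsets of $V$, called \emph{coalitions}. Random variables are set in sans serif and logarithms are natural. In subscripts, $-C$ stands for $V\setminus C$ and $-i$ for $V\setminus\{i\}$.

A \emph{scheme of length $m$} runs as follows. User $i$ observes $\RZ_i^n$, its part of $n$ independent source samples, where the scheme may choose any finite $n$. It also generates a private random variable $\RR_i$, independent of the source and of the other users' private variables. The users then discuss interactively in public for any number of rounds. The transcript $\RF$ takes values in a finite set $F$, and $\log|F|$ is the \emph{amount of discussion}. Finally, user $i$ outputs
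\[
\RU_i=(\RU_{i1},\dots,\RU_{im})=\phi_i(\RZ_i^n,\RR_i,\RF)\in U_i^m .
\]

The knowledge of a coalition $C$ is $\RK_C:=(\RZ_C^n,\RR_C,\RF)$, which determines $\RU_C$. Ideally, $\RU_V$ has distribution $Q^m$, and $\RK_C$ says no more about $\RU_{-C}$ than $\RU_C$ does. We define the \emph{error} by
\begin{equation}
\err:=\TV(P_{\RU_V},Q^m)+\sum_{C\in\mcC}\E\,\TV\bigl(P_{\RU_{-C}|\RK_C},\,Q^m(\cdot|\RU_C)\bigr).
\label{eq:err}
\end{equation}
Here $\TV\in[0,1]$ is the total variation distance, and $Q(\cdot|u_C)$ is the conditional target distribution of $u_{-C}$, fixed arbitrarily if $u_C$ has probability zero. The choice $\mcC=\emptyset$ is plain source simulation. The choice $V=\{1,2\}$, $\mcC=\{\{1\},\{2\}\}$ is secure two-party sampling. A helper is a user who is not active, and a wiretapper with side information is a silent helper who forms a coalition by itself.

\begin{Definition}
The target is \emph{freely simulable} from the source, for the given $\mcC$, if there are schemes of length $1$ with no discussion and arbitrarily small error.
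\end{Definition}

Let $\RG$ be the maximal common function of $\RZ_i$ for $i\in V$, so that $\JGK(\RZ_V)=H(\RG)$ is the multivariate G\'acs--K\"orner common information~\cite{chan19}. The conditional distributions $P_g$ of $\RZ_V$ given $\RG=g$ are the \emph{components} of the source. We consider two classes of sources. The first is defined by
\begin{equation}
\JGK(\RZ_i\wedge\RZ_{-i})=\JGK(\RZ_V)\qquad\forall i\in A,
\label{eq:cond}
\end{equation}
where the left side is the common information of the pair $(\RZ_i,\RZ_{-i})$. Equivalently, for each $i\in A$ and each $g$, the bipartite graph that joins $z_i$ to $z_{-i}$ when $P_g(z_V)>0$ is connected, once isolated vertices are removed. This holds for every source with $|V|=2$ and for every source of full support. The second class consists of the \emph{hypergraphical} sources~\cite{chanzheng}, in which each user observes a subset of a collection of independent \emph{edge variables}.

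\section{Main results}
\label{sec:results}

Our main result says that nearly no discussion permits the same targets as no discussion.

\begin{Theorem}
\label{thm:main}
Suppose that the finite source satisfies~\eqref{eq:cond} or is hypergraphical. For every finite target and every family $\mcC$, exactly one of the following holds.
\begin{enumerate}
\item The target is freely simulable. In this case, schemes of every length can achieve arbitrarily small error with no discussion.
\item There is a $\kappa>0$, depending only on $(P,Q,\mcC)$, such that every scheme of every length $m$ satisfies
\begin{equation}
\log|F|\leq\kappa m\quad\Longrightarrow\quad \err\geq1-2e^{-\kappa m},
\label{eq:linear}
\end{equation}
however many source samples it uses.
\end{enumerate}
\end{Theorem}

In the second case we say that the target \emph{needs linear discussion}. No target has an intermediate cost such as $\sqrt m$ or $m/\log m$. For $\mcC=\emptyset$, the theorem is a strong direct product theorem: if one sample cannot be approximated beyond some fixed accuracy in silence, then with $\kappa m$ nats of discussion the output distribution has exponentially small overlap with $Q^m$. The proof, in Appendix~\ref{app:main}, never uses the interactive structure of $\RF$. It remains valid if $\RF$ is announced by a genie who sees all observations and private variables.

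We next give a case in which the boundary between the two alternatives has a closed form. For $\rho\in(-1,1)$, let $(\RX,\RY)$ be standard jointly Gaussian with correlation $\rho$, and put
\[
\Gamma_\rho(p,q):=\Pr\{\RX\leq\Phi^{-1}(p),\ \RY\leq\Phi^{-1}(q)\},
\]
where $\Phi$ is the standard normal distribution function. Schemes for this source are defined as before, using measurable maps.

\begin{Theorem}
\label{thm:gauss}
Let two users observe the Gaussian source with correlation $\rho\in(0,1)$, and let $\mcC=\emptyset$. Let $Q$ be a distribution on $\{0,1\}^2$ whose marginals have means $p,q\in(0,1)$. If
\begin{equation}
\Gamma_{-\rho}(p,q)\leq Q(1,1)\leq\Gamma_{\rho}(p,q),
\label{eq:borell}
\end{equation}
then $Q$ can be simulated exactly with no discussion. Otherwise it needs linear discussion, in the sense of~\eqref{eq:linear}.
\end{Theorem}

The proof is in Appendix~\ref{app:gauss}. With no discussion, \eqref{eq:borell} is Borell's bound~\cite{borell}; the new assertion is the last sentence. For fair bits with correlation $\beta$, condition~\eqref{eq:borell} reads $|\beta|\leq\frac2\pi\arcsin\rho$. A Gaussian pair and a pair of fair bits with the same correlation have the same maximal correlation and satisfy the same forward and reverse hypercontractive inequalities. These tools therefore cannot exclude any $|\beta|\leq\rho$. For instance, at $\rho=1/2$ they allow $\beta=1/2$, while the true threshold is $1/3$.

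We end this section with two examples for finite sources, verified in Appendix~\ref{app:examples}. In both, the single-sample obstruction is of a known type~\cite{kamath,agarwal}, and Theorem~\ref{thm:main} supplies the bound on interactive discussion.

\begin{Example}
\label{eg:zero}
Let $|V|=2$ and $\mcC=\emptyset$. Suppose $P$ has full support, and $Q(u_1,u_2)=0$ for some $u_1,u_2$ of positive marginal probability. Then $Q$ needs linear discussion. In particular, a binary erasure source with erasure probability $0.99$ needs linear discussion when simulated from a binary symmetric source with crossover probability $0.01$.
\end{Example}

\begin{Example}
\label{eg:ole}
In oblivious linear evaluation over $\mathbb F_q$, user $1$ gets $(a,b)$ and user $2$ gets $(x,ax+b)$, with $a,b,x$ independent and uniform. The case $q=2$ is oblivious transfer. Let $\mcC=\{\{1\},\{2\}\}$. If $q'$ is not a power of $q$, then this distribution over $\mathbb F_{q'}$ needs linear discussion when simulated from the one over $\mathbb F_q$.
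\end{Example}

\section{Discussion}
\label{sec:discussion}

A short discussion can influence every output by selecting which encoding the users apply. The selection may depend on the source in a very irregular way, so it cannot simply be fixed in advance. Our proof fixes it indirectly, by making public a small random fraction of the samples together with $o(m)$ suitably chosen further nats. Each user then draws its output from its posterior distribution. Two such draws look alike from the public samples, even with further short hints. We show that they must then look alike from everything the other users observe. This last implication is the central step.

Theorem~\ref{thm:main} reduces a question about interactive schemes of unbounded length to a question about one sample. For two users and $\mcC=\emptyset$, the algorithms of~\cite{ghazi,de} can therefore certify that a target needs linear discussion whenever it does.

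Three questions remain open. First, the proof gives no explicit value of $\kappa$. Second, source samples are free in our model. We do not show that sublinear discussion leaves the number of target samples per source sample unchanged, as~\cite{chan19} does for keys. Third, for three or more users we do not know whether the assumption on the source can be dropped. The simplest case not covered is the finite linear source $(\RX,\RY,\RX\oplus\RY)$ with independent fair bits $\RX,\RY$. There, a long parity can be destroyed by a little noise and still be useful, so the first step of our proof fails.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Repeating a scheme of length $1$ and error $\epsilon$ independently gives a scheme of length $m$ and error at most $m\epsilon$. This proves the assertion in the first alternative, and shows that the two alternatives exclude each other. From now on we assume that the second alternative fails, and we show that the target is freely simulable.

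Several ingredients are borrowed. Conditioning on success to obtain a strong converse is the change of measure argument of~\cite{tyagi}. Lemma~\ref{lem:pin} rests on the pinning argument of~\cite{montanari,raghavendra}. Lemma~\ref{lem:couple} is an entropic form of reverse hypercontractivity~\cite{mos,beigi}, proved by Marton's sequential coupling~\cite{marton}. Step~1 in Section~\ref{sec:connected} is an analogue, under conditioning, of the smoothing step in~\cite{mossel}. Section~\ref{sec:hyper} uses the copying construction behind~\cite{erdos,navascues}. We prove all the forms that we need.

We write $D(\RX\|\mu\mid\RY):=\E\,D(P_{\RX|\RY}\|\mu)$, where the distribution $\mu$ may depend on $\RY$. For such $\mu$,
\begin{equation}
D(\RX\|\mu\mid\RY,\RY')=D(\RX\|\mu\mid\RY)+I(\RX\wedge\RY'|\RY).
\label{eq:addcond}
\end{equation}
The unit vector indexed by a symbol $u$ is $e(u)$, so that $e(u_{-C})=\bigotimes_{i\notin C}e(u_i)$. It is applied to sequences position by position. The Euclidean norm is $|\cdot|$.

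\subsection{Two reductions}

For each $k\geq1$, there is a scheme violating~\eqref{eq:linear} with $\kappa=1/k$. Its length satisfies $2e^{-m/k}<1$, so $m\to\infty$ with $k$. We suppress the index $k$. To avoid repeated passage to subsequences, all limits in $k$, including those in the notation $o(\cdot)$, are taken along a fixed nonprincipal ultrafilter. In particular, every bounded sequence has a limit. Nothing is assumed about $n/m$, and we write $\RZ_i$ for $\RZ_i^n$. Each $\RR_i$ only selects one of finitely many deterministic strategies, so we may take it to be finitely valued.

For each term of~\eqref{eq:err}, take the ratio of the ideal to the actual probability of the realized output, capped at $1$. Its expectation is one minus that term. Let $\mathcal E$ be an event whose conditional probability, given everything, is the least of these ratios. Then $\Pr(\mathcal E)\geq1-\err\geq e^{-o(m)}$, and
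\begin{align*}
\Pr\{\RU_V=u,\ \mathcal E\}&\leq Q^m(u),\\
\Pr\{\RU_{-C}=u_{-C},\ \mathcal E\mid\RK_C\}&\leq Q^m(u_{-C}|\RU_C)\qquad\forall C\in\mcC.
\end{align*}
\emph{From now on, the variables of the scheme have their distribution conditioned on $\mathcal E$.} Put $\RW:=(\RF,\RG^n)$. Let $\mcC^+:=\mcC\cup\{\emptyset\}$ if $\RG$ is constant, and $\mcC^+:=\mcC$ otherwise; $\RK_\emptyset$ is constant. With $P_{\RR_i}$ denoting the original distribution of $\RR_i$, we have
\begin{align}
D\Bigl((\RZ_V,\RR_V)\,\Big\|\,\textstyle\prod_{t}P_{\RG_t}\times\prod_iP_{\RR_i}\Bigm|\RW\Bigr)&=o(m),\label{eq:H1}\\
D(P_{\RU_V}\|Q^m)&=o(m),\label{eq:H2}\\
D\bigl(\RU_{-C}\,\|\,Q^m(\cdot|\RU_C)\bigm|\RK_C,\RW\bigr)&=o(m)\qquad\forall C\in\mcC^+.\label{eq:H3}
\end{align}
For~\eqref{eq:H1}, the likelihood ratio at $\RW=(f,g^n)$ is at most $1/\Pr\{\RF=f,\mathcal E\mid\RG^n=g^n\}$, computed in the original scheme. By Jensen's inequality, the mean of the logarithm of this bound is at most $\log(|F|/\Pr(\mathcal E))$. The two inequalities for $\mathcal E$ and the chain rule bound~\eqref{eq:H2}, and~\eqref{eq:H3} for $C\in\mcC$, by $-\log\Pr(\mathcal E)$; note that $\RK_C$ determines $\RW$. For $C=\emptyset$, use~\eqref{eq:H2}, \eqref{eq:addcond} and $H(\RW)\leq\log|F|$.

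Divergence from a product distribution is at least the sum of the divergences of the marginals. So by~\eqref{eq:H2} and Pinsker's inequality,
\begin{equation}
\frac1m\sum_{j=1}^mP_{\RU_{Vj}}\to Q.
\label{eq:avg}
\end{equation}

The second reduction concerns what we have to construct. In an \emph{assisted scheme}, a finitely valued variable $\Omega$ is made public. It specifies a list of components, and the users observe one independent sample from each. Call these samples $\RZ_V^*$. Each user then outputs one symbol $\RU_i'$, drawn using $(\RZ_i^*,\Omega)$ and private randomness. Define
\[
q_C(Q):=\sum_{u}Q(u)\,Q(u_{-C}|u_C).
\]
This is the mean of $|Q(\cdot|u_C)|^2$ under $Q$, and it is continuous in $Q$.

\begin{Lemma}
\label{lem:assist}
Suppose that for every $\epsilon>0$ there is an assisted scheme whose output distribution $Q'$ satisfies $\TV(Q',Q)\leq\epsilon$ and
\begin{equation}
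\E\bigl|\E[e(\RU'_{-C})\mid\RZ_C^*,\Omega]\bigr|^2\leq q_C(Q)+\epsilon\qquad\forall C\in\mcC^+.
\label{eq:predict}
\end{equation}
Then $Q$ is freely simulable.
\end{Lemma}

\begin{proof}
Given $(\RZ_C^*,\Omega)$, the private variables and outputs of $C$ are independent of $\RU'_{-C}$. The conditional expectation in~\eqref{eq:predict} is thus the distribution of $\RU'_{-C}$ given everything $C$ knows. By the Pythagorean identity, its mean square distance from $Q'(\cdot|\RU'_C)$ is at most $q_C(Q)+\epsilon-q_C(Q')$. Also $\E\,\TV(Q'(\cdot|\RU'_C),Q(\cdot|\RU'_C))\leq2\epsilon$. Hence its mean distance from $Q(\cdot|\RU'_C)$ tends to $0$ with $\epsilon$.

If $\RG$ is constant, this includes $C=\emptyset$. Each value of $\Omega$ then defines an ordinary scheme with no discussion. The average error of these schemes tends to $0$, so we fix a good value.

If $\RG$ is not constant, the users generate $\Omega$, to any desired accuracy, from a separate block of samples of $\RG$. From another long block they select samples belonging to the required components. This succeeds with probability arbitrarily close to $1$. Given the values of $\RG$, the unselected samples are independent of the selected ones and tell a coalition nothing further.
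\end{proof}

\subsection{Visibility}

All random variables below are finitely valued. An \emph{advice} is a variable $\RW'$, possibly on an extension of the probability space, with $H(\RW')=o(m)$. A \emph{vector} is a sequence $\Rv=(\Rv_1,\dots,\Rv_m)$ whose entries lie in a fixed finite subset of a Euclidean space. For any sequence with bounded entries, put $\|\Rv\|^2:=\lim\frac1m\sum_j\E|\Rv_j|^2$. The \emph{visibility} of a vector $\Rv$ from a variable $\RO$ is
\[
\nu(\Rv|\RO):=\sup_{\RW'}\bigl\|\E[\Rv\mid\RO,\RW,\RW']\bigr\|,
\]
where the supremum is over all advices. It depends only on the distribution of $(\Rv,\RO,\RW)$. It satisfies the triangle inequality in $\Rv$, and it does not decrease when variables are added to $\RO$. We will sometimes \emph{enlarge} $\RW$ by appending an advice. This changes no visibility, and by~\eqref{eq:addcond} it changes each divergence conditioned on $\RW$ by $o(m)$.

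We say that a family of variables is \emph{near} a reference distribution, which may depend on $\RW$, if its divergence from the reference given $\RW$ is $o(m)$. By the chain rule, each conditional distribution within the family then has mean divergence $o(m)$ from its reference version. In particular, a conditional mutual information that vanishes under the reference, given $\RW$, is $o(m)$.

Below, $L$ denotes a constant depending only on the set in which the entries of $\Rv$ lie.

\begin{Lemma}
\label{lem:pin}
Let $\Rv$ be a vector.
\begin{enumerate}
\item[(a)] Let $\theta\geq0$ be fixed and $c=o(m)$. If $I(\Rv_J\wedge\RO'|\RO,\RW)\leq\theta|J|+c$ for all $J\subseteq\{1,\dots,m\}$, then
\[
\nu(\Rv|\RO,\RO')^2\leq\nu(\Rv|\RO)^2+L\theta .
\]
In particular, $\nu(\Rv|\RO,\RO')=\nu(\Rv|\RO)$ if $I(\Rv\wedge\RO'|\RO,\RW)=o(m)$.
\item[(b)] One can enlarge $\RW$ so that $\nu(\Rv|\RO)=\|\E[\Rv|\RO,\RW]\|$. We then say that $\RW$ is \emph{saturated} for $(\Rv,\RO)$. In that case $\nu(\Rv-\Rv'|\RO)=0$ whenever $(\Rv',\RO,\RW)$ has the same distribution as $(\Rv,\RO,\RW)$.
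\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Take an advice $\RW'$. Put $c':=c+H(\RW')$ and $s:=\lceil\sqrt{m(c'+1)}\rceil$, so that $s=o(m)$ and $c'/s\to0$. For any indices $j_1,\dots,j_s$, the chain rule gives
\[
\sum_{l=1}^sI(\Rv_{j_l}\wedge\RO',\RW'\mid\RO,\RW,\Rv_{j_1},\dots,\Rv_{j_{l-1}})\leq\theta s+c'.
\]
Averaging over the indices and over $l$, we find a set $J$ with $|J|<s$ and
\[
\frac1m\sum_jI(\Rv_j\wedge\RO',\RW'\mid\RO,\RW,\Rv_J)\leq\theta+o(1).
\]
By Pinsker's inequality and the Pythagorean identity,
\[
\|\E[\Rv|\RO,\RO',\RW,\RW',\Rv_J]\|^2\leq\|\E[\Rv|\RO,\RW,\Rv_J]\|^2+L\theta .
\]
Removing $\Rv_J$ on the left does not increase the norm, and on the right $\Rv_J$ is an advice.

(b) Take advices $\RW_1,\RW_2,\dots$ that approach the supremum. Append $(\RW_1,\dots,\RW_l)$, where $l\leq m$ is the largest integer with $\sum_{l'\leq l}H(\RW_{l'})\leq m/l$, and append nothing if there is none. Since $l\to\infty$, this is an advice, and it attains the supremum. By the Pythagorean identity, $\|\E[\Rv|\RO,\RW,\RW']-\E[\Rv|\RO,\RW]\|=0$ for every further advice $\RW'$. The same holds for $\Rv'$, and $\E[\Rv'|\RO,\RW]=\E[\Rv|\RO,\RW]$.
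\end{proof}

Saturation survives further enlargement, so it can be arranged for finitely many pairs at once.

\begin{Lemma}
\label{lem:couple}
For each $\eta>0$ there is a constant $M$ with the following property. For $t=1,\dots,n$, let $\mu_t$ be a distribution on $X_t\times Y_t$ with all entries at least $\eta$ and with marginals $\alpha_t,\beta_t$. Then any distributions $\alpha$ on $\prod_tX_t$ and $\beta$ on $\prod_tY_t$ have a coupling $\mu$ such that
\[
\textstyle D(\mu\|\prod_t\mu_t)\leq M\bigl[D(\alpha\|\prod_t\alpha_t)+D(\beta\|\prod_t\beta_t)\bigr].
\]
\end{Lemma}

\begin{proof}
Let $n=1$ and $\delta:=\|\alpha-\alpha_1\|_1+\|\beta-\beta_1\|_1$. If $\delta\leq\eta$, then
\[
\mu:=\mu_1+(\alpha-\alpha_1)\times\beta_1+\alpha_1\times(\beta-\beta_1)
\]
is nonnegative and has the required marginals, and $D(\mu\|\mu_1)\leq\chi^2(\mu\|\mu_1)\leq\delta^2/\eta$. Otherwise take $\mu:=\alpha\times\beta$, for which $D(\mu\|\mu_1)\leq\log(1/\eta)\leq\delta^2\eta^{-2}\log(1/\eta)$. Pinsker's inequality completes this case.

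For general $n$, generate the pairs in order. Given both pasts, couple $\alpha(\cdot|x^{t-1})$ and $\beta(\cdot|y^{t-1})$ as above. The two sequences have distributions $\alpha$ and $\beta$, and the chain rule gives the bound.
\end{proof}

Single-letter distributions and channels below do not vary with $k$. At position $t$ they may depend on $\RG_t$, which is part of $\RW$. We suppress this dependence, and conditions on them are meant for each value of $\RG_t$. Alphabets are taken to be supports. Products of channels are read from left to right.

A sequence $\RX$ of length $n$ is \emph{nearly memoryless} if it is near a product distribution $\pi^n$. For a channel $\lambda$, we call $\RO$ a \emph{$\lambda$-observation of $\RX$ relative to $\RT$} if
\[
D\bigl(\RO\,\|\,\lambda^n(\cdot|\RX)\bigm|\RX,\RT,\RW\bigr)=o(m).
\]
A channel is \emph{positive} if all its entries are positive, and \emph{connected} if the bipartite graph of its positive entries is connected. It is \emph{degraded from} $\lambda$ if it equals $\lambda\tau$ for some channel $\tau$. A \emph{$\theta$-subset} contains each $t\in\{1,\dots,n\}$ independently with probability $\theta\in(0,1)$.

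The next lemma compares two observations without any assumption on how they are coupled.

\begin{Lemma}
\label{lem:compare}
Let $\Rv$ be a vector.
\begin{enumerate}
\item[(a)] If $(\RX,\RO)$ is nearly memoryless and $\RS$ is a $\theta$-subset independent of everything else, then
\[
\nu(\Rv|\RO,\RS,\RX_{\RS})^2\leq\nu(\Rv|\RO)^2+L\theta .
\]
\item[(b)] Let $\RX$ be nearly memoryless. Let $\RO$ be a $\lambda$-observation and $\RO'$ a $\lambda'$-observation of $\RX$, both relative to $\Rv$. If $\lambda'$ is positive and degraded from $\lambda$, then $\nu(\Rv|\RO')\leq\nu(\Rv|\RO)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Let $\mu=\prod_t\mu_t$ be the reference distribution of $\RX$ given $\RO$, and let $\RY:=(\RO,\RW,\Rv_J)$. For a fixed set $S$, the chain rule and~\eqref{eq:addcond} give
\[
I(\Rv_J\wedge\RX_S|\RO,\RW)\leq D(\RX_S\|\mu_S\mid\RY)\leq\sum_{t\in S}D(\RX_t\|\mu_t\mid\RX^{t-1},\RY).
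\]
The average over $\RS$ of the right side is $\theta D(\RX\|\mu\mid\RY)\leq\theta H(\Rv_J)+o(m)$, uniformly in $J$. Apply Lemma~\ref{lem:pin}(a).

(b) Write $\lambda'=\lambda\tau$, and let $\sigma$ be uniform on the output alphabet of $\lambda'$. Take $\RS$ as in~(a). Then $\bar\RO:=(\RO,\RS,\RX_{\RS})$ is an observation of $\RX$ relative to $\Rv$, through a channel $\bar\lambda$. Define a channel $\bar\tau$ on its letters by
\[
\bar\tau:=\begin{cases}
(1-\eta)\tau(\cdot|o)+\eta\sigma&\text{if only $o$ is shown},\\[2pt]
\lambda'(\cdot|x)+\frac{(1-\theta)\eta}{\theta}\bigl(\lambda'(\cdot|x)-\sigma\bigr)&\text{if $x$ is also shown}.
\end{cases}
\]
For small $\eta>0$ this is a positive channel, and $\bar\lambda\bar\tau=\lambda'$. For each $x$, the distribution $\bar\lambda(\bar o|x)\bar\tau(o'|\bar o)$ is positive on the product of its marginal supports.

Given $(\RX,\Rv,\RW)$, use Lemma~\ref{lem:couple} with these distributions to couple $\bar\RO$ and $\RO'$ anew. Neither $\nu(\Rv|\bar\RO)$ nor $\nu(\Rv|\RO')$ changes. In the new coupling,
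\[
I(\Rv\wedge\RO'|\bar\RO,\RW)\leq D\bigl(\RO'\|\bar\tau^n(\cdot|\bar\RO)\bigm|\bar\RO,\RX,\Rv,\RW\bigr)=o(m).
\]
By Lemma~\ref{lem:pin}(a) and part~(a), $\nu(\Rv|\RO')^2\leq\nu(\Rv|\bar\RO)^2\leq\nu(\Rv|\RO)^2+L\theta$. Let $\theta\to0$.
\end{proof}

In the opposite direction, a vector that is visible through a connected channel stays visible through arbitrarily noisy ones. Let $\lambda^*$ be the reverse channel of $\lambda$ under the input distribution $\pi$, and put
\[
\lambda_r:=\lambda(\lambda^*\lambda)^{r-1}.
\]
If $\lambda$ is connected, then $\lambda^*\lambda$ is irreducible with positive diagonal. Hence all rows of $\lambda_r$ converge to the positive distribution $\pi\lambda$ as $r\to\infty$.

\begin{Lemma}
\label{lem:amplify}
Let $\RX$ be nearly memoryless, and let $\RO$ be a $\lambda$-observation of $\RX$ relative to $\RT$. Let $\Rv$ be a vector determined by $\RT$, with $\|\Rv\|\leq2$. For each fixed $r\geq1$, there is a $\lambda_r$-observation $\RO'$ of $\RX$ relative to $\RT$ such that
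\[
\nu(\Rv|\RO)\leq2\,\nu(\Rv|\RO')^{1/(2r-1)}.
\]
\end{Lemma}

\begin{proof}
Let the advice $\RW'$ attain $\nu(\Rv|\RO)$. Conditionally on $(\RW,\RW')$, form a Markov chain
\[
(\RX,\RT)=(\RX^{(1)},\RT^{(1)}),\ \RO^{(1)},\ (\RX^{(2)},\RT^{(2)}),\ \RO^{(2)},\ \dots,\ \RO^{(r)}=:\RO'
\]
in which each adjacent pair is distributed as $(\RX,\RT)$ and $\RO$. Both
\[
D(\RO\|\lambda^n(\cdot|\RX)\mid\RX,\RT,\RW,\RW')\quad\text{and}\quad D(\RX\|(\lambda^*)^n(\cdot|\RO)\mid\RO,\RW,\RW')
\]
are $o(m)$. Given $(\RX,\RT,\RW,\RW')$, the chain rule and~\eqref{eq:addcond} then bound by $o(m)$ the divergence of $(\RO^{(1)},\RX^{(2)},\dots,\RO^{(r)})$ from the chain that alternates $\lambda^n$ and $(\lambda^*)^n$. By data processing, $\RO'$ is a $\lambda_r$-observation relative to $\RT$.

Let $\Pi$ be the conditional expectation operator from functions of $(\RX,\RT,\RW,\RW')$ to functions of $(\RO,\RW,\RW')$. Then $\E[\Rv|\RO',\RW,\RW']$ is given by $\Pi(\Pi^*\Pi)^{r-1}\Rv$. Jensen's inequality for the spectral measure of the positive semidefinite operator $\Pi^*\Pi$ yields
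\[
\|\Pi\Rv\|^{2r-1}\leq\|\Rv\|^{2r-2}\,\|\Pi(\Pi^*\Pi)^{r-1}\Rv\|\leq2^{2r-2}\,\nu(\Rv|\RO').
\]
Since $\|\Pi\Rv\|=\nu(\Rv|\RO)$, the claim follows.
\end{proof}

The last lemma lets us replace the users' outputs one at a time.

\begin{Lemma}
\label{lem:hybrid}
Suppose $(\RO,\RX_V,\RT_V)$ is near a reference under which the $\RT_i$ are independent given $(\RO,\RX_V)$, and the conditional distribution of $\RT_i$ depends only on $\RX_i$ (and $\RW$). Let $\RY_i,\RY_i'\in U_i^m$ be functions of $\RT_i$. Then for every $C\subsetneq V$,
\[
\nu\bigl(e(\RY_{-C})-e(\RY'_{-C})\bigm|\RX_C,\RO\bigr)\leq\sum_{i\in A\setminus C}\nu\bigl(e(\RY_i)-e(\RY_i')\bigm|\RX_{-i},\RO\bigr).
\]
\end{Lemma}

\begin{proof}
Telescope the difference of the tensor products. The term for user $i$ is $\Rd_i:=e(\RY_i)-e(\RY_i')$, tensored at each position with unit vectors determined by $\RT_{-i}$. It vanishes if $i\notin A$. Its visibility from $(\RX_C,\RO)$ is at most its visibility from $(\RX_{-i},\RO,\RT_{-i})$, which equals $\nu(\Rd_i|\RX_{-i},\RO,\RT_{-i})$. Since $I(\RT_i\wedge\RT_{-i}|\RX_{-i},\RO,\RW)=o(m)$, Lemma~\ref{lem:pin}(a) removes $\RT_{-i}$.
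\end{proof}

\subsection{Proof of converse for sources satisfying~\eqref{eq:cond}}
\label{sec:connected}

By~\eqref{eq:H1} and data processing, $(\RZ_V,\RU_V)$ is near a reference in which $\RZ_V$ has distribution $\prod_tP_{\RG_t}$ and each $\RU_i$ is drawn independently from $(\RZ_i,\RW)$.

For $C\in\mcC^+$, relation~\eqref{eq:H3} remains true with any advice $\RW'$ added to the conditioning. By Pinsker's inequality, $\E[e(\RU_{-C})|\RK_C,\RW,\RW']$ is then at distance zero, in $\|\cdot\|$, from the sequence $(Q(\cdot|\RU_{Cj}))_j$. With~\eqref{eq:avg}, this gives
\begin{equation}
\nu(e(\RU_{-C})|\RZ_C)^2\leq q_C(Q)\qquad\forall C\in\mcC^+.
\label{eq:start}
\end{equation}
Fix $\epsilon>0$. We construct an assisted scheme in three steps.

\medskip
\noindent\emph{Step 1: Computing the outputs from noisy copies of the source.}
Let $\lambda^{(i)}$ be the single-letter channel from $z_i$ to $z_{-i}$ under $P_g$. By~\eqref{eq:cond}, it is connected for $i\in A$. Fix $r$ such that $\lambda_r^{(i)}$ is positive for all $i\in A$, and then fix $\delta>0$ with $2|V|\delta^{1/(2r-1)}\leq\epsilon$.

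For $b\in(0,1)$, let $N_b$ be the channel that keeps a letter $z_i$ with probability $b$, and otherwise replaces it by a fresh sample from the $i$th marginal of $P_g$. Let $\RB_i^{b}$ be the result of passing $\RZ_i$ through $N_b^n$, independently for different users. Put $\nu_i(b):=\nu(e(\RU_i)|\RB_i^b)$. By Lemma~\ref{lem:compare}(b), this is nondecreasing in $b$. It is also bounded, so we can fix $b$ with
\[
\sup_{b'<1}\nu_i(b')^2\leq\nu_i(b)^2+\delta^2\qquad\forall i\in V.
\]
Write $\RB_i:=\RB_i^b$. Any positive channel $\lambda'$, with output distribution $\sigma$, is degraded from $N_{b'}$ for $b'$ close to $1$: follow $N_{b'}$ by the channel with rows $(\lambda'(\cdot|z)-(1-b')\sigma)/b'$. So by Lemma~\ref{lem:compare}(b), every observation $\RY$ of $\RZ_i$ through a positive channel, relative to $\RU_i$, satisfies
\begin{equation}
\nu(e(\RU_i)|\RY)^2\leq\nu_i(b)^2+\delta^2.
\label{eq:plateau}
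\end{equation}

Enlarge $\RW$ so that it is saturated for $(e(\RU_i),\RB_i)$ for all $i$. Then draw $\hU_i$ from the conditional distribution of $\RU_i$ given $(\RB_i,\RW)$, using fresh randomness for each user. Put $\RT_i:=(\RU_i,\RB_i,\hU_i)$. The family $(\RZ_V,\RT_V)$ is near the earlier reference, extended by drawing $\RB_i$ from $\RZ_i$ and $\hU_i$ from $\RB_i$ as just described.

Fix $i\in A$ and let $\Rd_i:=e(\RU_i)-e(\hU_i)$. The sequence $\RZ_{-i}$ is a $\lambda^{(i)}$-observation of $\RZ_i$ relative to $\RT_i$. Let $\RO'$ be the $\lambda_r^{(i)}$-observation that Lemma~\ref{lem:amplify} gives for $\Rd_i$. Put
\[
\mathsf p:=\E[e(\RU_i)|\RB_i,\RW]=\E[e(\hU_i)|\RB_i,\RW],\qquad\text{so that}\quad\|\mathsf p\|=\nu_i(b).
\]
The pair $(\RB_i,\RO')$ is an observation of $\RZ_i$ through a positive channel, relative to $\RU_i$. By~\eqref{eq:plateau} and the Pythagorean identity, every advice $\RW'$ satisfies
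\[
\|\E[e(\RU_i)|\RB_i,\RO',\RW,\RW']-\mathsf p\|\leq\delta .
\]
Next, $I(\hU_i\wedge\RO'|\RB_i,\RW)\leq I(\hU_i\wedge\RZ_i,\RO'|\RB_i,\RW)=o(m)$. Also, $(\hU_i,\RB_i,\RW)$ is distributed as $(\RU_i,\RB_i,\RW)$. By Lemma~\ref{lem:pin}(a) and saturation,
\[
\|\E[e(\hU_i)|\RB_i,\RO',\RW,\RW']-\mathsf p\|=0 .
\]
Hence $\nu(\Rd_i|\RO')\leq\delta$, and so $\nu(\Rd_i|\RZ_{-i})\leq\epsilon/|V|$. Lemma~\ref{lem:hybrid} now gives
\begin{equation}
\nu\bigl(e(\RU_{-C})-e(\hU_{-C})\bigm|\RZ_C\bigr)\leq\epsilon\qquad\forall C\subsetneq V.
\label{eq:step1}
\end{equation}

\medskip
\noindent\emph{Step 2: Attaching the noisy copies to an unconditioned source.}
Fix $\theta\in(0,1)$. Consider the following reference distribution given $\RW$. The sequence $\RZ_V^*$ has distribution $\prod_tP_{\RG_t}$, and $\RS$ is an independent $\theta$-subset. Each $\RB_i$ is obtained from $\RZ_i^*$ through $N_b^n$, and $\hU_i$ is drawn from $\RB_i$ by the kernel of Step~1. We adjoin actual variables $\RS$ and $\RZ_V^*$ in three stages.
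\begin{enumerate}
\item Draw an independent $\theta$-subset $\RS$. For $t\in\RS$, draw $\RZ^*_{Vt}$ from its reference distribution given $\RB_{Vt}$. Put $\RO:=(\RS,\RZ^*_{V\RS})$. Then $(\RB_V,\hU_V,\RO)$ is near its reference distribution.
\item Enlarge $\RW$ so that it is saturated for $(e(\hU_i),\RO)$ for all $i$.
\item Given $(\RO,\RW)$, use Lemma~\ref{lem:couple} to couple the conditional distribution of $\RB_V$ with the \emph{exact} product distribution $\prod_{t\notin\RS}P_{\RG_t}$. The lemma applies because the reference distribution of $(\RZ^*_{Vt},\RB_{Vt})$ is positive on the product of its marginal supports; for $t\in\RS$ the first alphabet is the single known letter. Draw the remaining letters of $\RZ_V^*$ from this coupling, given $(\RB_V,\RO,\RW)$, with fresh randomness.
\end{enumerate}
By Lemma~\ref{lem:couple} and the chain rule, $(\RS,\RZ_V^*,\RB_V,\hU_V)$ is near the reference.

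Now let each user draw $\RU_i'$ from the conditional distribution of $\hU_i$ given $(\RZ_i^*,\RO,\RW)$, with fresh private randomness. This conditional distribution has mean divergence $o(m)$ from its reference version, which depends only on $(\RZ_i^*,\RW)$. So $(\RS,\RZ_V^*,\hU_V,\RU_V')$ is near a reference with two properties. The set $\RS$ is independent of the other variables, and all the $\hU_i$ and $\RU_i'$ are drawn independently, each from the corresponding $\RZ_i^*$.

Fix $i\in A$ and let $\Rd_i':=e(\hU_i)-e(\RU_i')$. The triples $(\hU_i,\RO,\RW)$ and $(\RU_i',\RO,\RW)$ have the same distribution. By saturation, $\nu(\Rd_i'|\RO)=0$, and therefore
\begin{equation}
\nu(\Rd_i'\mid\RS,\RZ^*_{i\RS})=0.
\label{eq:invisible}
\end{equation}
Relative to $\Rd_i'$, the pair $(\RS,\RZ^*_{i\RS})$ is an observation of $\RZ_i^*$ through the channel that erases with probability $1-\theta$. Likewise, $(\RZ^*_{-i},\RO)$ is an observation of $\RZ_i^*$ through some channel $\lambda$. This channel is connected, because at positions outside $\RS$ it acts as $\lambda^{(i)}$.

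The rows of $\lambda_{r'}$ converge to a positive distribution $\sigma$. For large $r'$, each row is thus at least $(1-\theta)\sigma$. Then $\lambda_{r'}$ is positive, and it is degraded from the erasure channel: output a sample of $\sigma$ on an erasure, and a sample of $(\lambda_{r'}(\cdot|z)-(1-\theta)\sigma)/\theta$ on seeing $z$. By~\eqref{eq:invisible} and Lemma~\ref{lem:compare}(b), $\Rd_i'$ has visibility zero from every $\lambda_{r'}$-observation of $\RZ_i^*$ relative to $\Rd_i'$. Lemma~\ref{lem:amplify} then gives $\nu(\Rd_i'|\RZ^*_{-i},\RO)=0$. By Lemma~\ref{lem:hybrid},
\begin{equation}
\nu\bigl(e(\hU_{-C})-e(\RU'_{-C})\bigm|\RZ_C^*,\RO\bigr)=0\qquad\forall C\subsetneq V.
\label{eq:step2}
\end{equation}

\medskip
\noindent\emph{Step 3: The assisted scheme.}
Let $\RJ$ be uniform on $\{1,\dots,m\}$ and independent of everything else. Publish $\Omega:=(\RO,\RW,\RJ)$, and let user $i$ output $\RU'_{i\RJ}$. Given $\Omega$, the letters of $\RZ_V^*$ outside $\RS$ are exactly independent samples of the components $P_{\RG_t}$, and the letters in $\RS$ are public. So this is an assisted scheme. By~\eqref{eq:avg}, and by~\eqref{eq:step1} and~\eqref{eq:step2} with $C=\emptyset$, its output distribution $Q'$ satisfies $\lim|Q'-Q|\leq\epsilon$.

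Let $C\in\mcC^+$, and let $\RS'$ be a new independent $\theta$-subset. Both $(\RZ_C^*,\RO)$ and $(\RZ_C,\RS',\RZ_{V\RS'})$ are observations of $\RB_{-C}$ relative to $\hU_{-C}$, through the same channel. That channel is positive because $N_b$ is. Therefore
\begin{align*}
\bigl\|\E[e(\RU'_{-C})\mid\RZ_C^*,\RO,\RW]\bigr\|
&\overset{\text{(a)}}\leq\nu\bigl(e(\hU_{-C})\bigm|\RZ_C^*,\RO\bigr)\\
&\overset{\text{(b)}}\leq\nu\bigl(e(\hU_{-C})\bigm|\RZ_C,\RS',\RZ_{V\RS'}\bigr)\\
&\overset{\text{(c)}}\leq\nu\bigl(e(\hU_{-C})\bigm|\RZ_C\bigr)+\sqrt{L\theta}\\
&\overset{\text{(d)}}\leq\sqrt{q_C(Q)}+\epsilon+\sqrt{L\theta}.
\end{align*}
Here (a) is by~\eqref{eq:step2}, (b) by Lemma~\ref{lem:compare}(b), (c) by Lemma~\ref{lem:compare}(a), and (d) by~\eqref{eq:step1} and~\eqref{eq:start}. The square of the left side is the limit of the left side of~\eqref{eq:predict}. The constant $L$ depends only on the target alphabet, and $\epsilon$ and $\theta$ are arbitrary. Choosing an index $k$ at which these finitely many limits are nearly attained, we obtain the hypothesis of Lemma~\ref{lem:assist}. Hence $Q$ is freely simulable.

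\subsection{Proof of converse for hypergraphical sources}
\label{sec:hyper}

Here $\RG$ consists of the edge variables seen by all users. Let $E$ index the other nonconstant edge variables, together with one private edge for each user. Let $\RX_a$, for $a\in E$, be the $n$ samples of edge $a$, or $\RR_i$ if $a$ is the private edge of user $i$. By~\eqref{eq:H1}, $\RX_E$ is near a reference in which the $\RX_a$ are independent. Each $\RU_i$ is a function of $\RW$ and of the $\RX_a$ seen by user $i$.

Fix $\epsilon>0$. In the assisted scheme, each edge will supply an independent index $\mathsf I_a$, known exactly to the users on that edge. For a source edge the index is a block of its samples, and for a private edge it is a block of private fair bits. Fix the block length so that two independent copies of any $\mathsf I_a$ agree with probability at most $\epsilon/|E|$. Let $s$ bound the number of values of an index.

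Process the edges one at a time. At edge $a$, replace $\RX_a$ by copies $\RX_a(\iota)$, one for each value $\iota$ of $\mathsf I_a$, drawn conditionally independently given $\RW$ and all the current variables of the other edges. By the chain rule, this multiplies the divergence from the reference with independent entries by at most $s$. The final array is thus near a reference with independent entries. For each $\iota=(\iota_a)_{a\in E}$, the selection $\RX(\iota):=(\RX_a(\iota_a))_{a\in E}$ has the same joint distribution with $\RW$ as $\RX_E$. Write $\RU_V(\iota)$ and $\RK_C(\iota)$ for the outputs and knowledge computed from it.

Let $\Omega$ consist of $\RW$, the array, and a uniform position $\RJ$. With the indices $\mathsf I$ independent of $\Omega$, user $i$ outputs $\RU_{i\RJ}(\mathsf I)$, which requires only the indices on its own edges. By~\eqref{eq:avg}, the output distribution tends to $Q$.

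Fix $C\in\mcC^+$. Obtain $\mathsf I'$ from $\mathsf I$ by resampling the indices of the edges that $C$ does not see. The left side of~\eqref{eq:predict} is at most
\[
\Pr\{\RU_{-C,\RJ}(\mathsf I)=\RU_{-C,\RJ}(\mathsf I')\}.
\]
Except with probability $\epsilon$, all the resampled indices change. Fix such a pair of values $\iota,\iota'$. Then $\RK_C(\iota)=\RK_C(\iota')$, and
\[
I\bigl(\RX(\iota)\wedge\RX(\iota')\bigm|\RK_C(\iota),\RW\bigr)=o(m).
\]
So~\eqref{eq:H3} holds for $\RU_{-C}(\iota)$ with $\RX(\iota')$ added to the conditioning. By Pinsker's inequality and~\eqref{eq:avg},
\[
\Pr\{\RU_{-C,\RJ}(\iota)=\RU_{-C,\RJ}(\iota')\}
=\E\,Q\bigl(\RU_{-C,\RJ}(\iota')\bigm|\RU_{C,\RJ}(\iota')\bigr)+o(1)\to q_C(Q).
\]
There are finitely many pairs $\iota,\iota'$, so the left side of~\eqref{eq:predict} has limit at most $q_C(Q)+\epsilon$. Lemma~\ref{lem:assist} completes the proof of Theorem~\ref{thm:main}.

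\section{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}

By adding private Gaussian noise, rescaling, and possibly changing a sign, the users can obtain a standard Gaussian pair with any correlation $t\in[-\rho,\rho]$. Thresholding gives bits with means $p,q$ that are both $1$ with probability $\Gamma_t(p,q)$. By continuity in $t$, this covers all of~\eqref{eq:borell}.

For the converse, we use Borell's inequality~\cite{borell}. If $(\RX^n,\RY^n)$ consists of independent standard Gaussian pairs with correlation $\rho'\in(0,1)$, and $f,h:\mathbb R^n\to[0,1]$ are measurable with Gaussian means $p',q'$, then
\begin{equation}
\Gamma_{-\rho'}(p',q')\leq\E f(\RX^n)h(\RY^n)\leq\Gamma_{\rho'}(p',q').
\label{eq:borell2}
\end{equation}
Suppose~\eqref{eq:borell} fails, and choose $\rho'\in(\rho,1)$ for which it still fails. Quantize both coordinates of a Gaussian pair with correlation $\rho'$, finely enough that the quantized values have correlation $\rho''>\rho$. Let $P$ be the resulting finite two-user source. A scheme of length $1$ for $P$ with no discussion defines functions $f,h$ as in~\eqref{eq:borell2}, namely the conditional probabilities of outputting $1$. By continuity of $\Gamma_{\pm\rho'}$, the target is not freely simulable from $P$. Theorem~\ref{thm:main} gives a $\kappa$ for which~\eqref{eq:linear} holds for $P$.

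It remains to simulate the original Gaussian source from $P$, using the central limit theorem as in~\cite{witsenhausen}. Each user forms the standardized sum of $l$ of its samples, multiplies it by $\sqrt{\rho/\rho''}$, and adds private Gaussian noise of variance $1-\rho/\rho''$. As $l\to\infty$, the pair of sums converges in distribution. The density of the noisy pair therefore converges pointwise to the standard Gaussian density with correlation $\rho$. By Scheff\'e's lemma, the convergence also holds in total variation. Thus any scheme for the Gaussian source can be run on $P$ with the same amount of discussion and an arbitrarily small increase in error. It follows that~\eqref{eq:linear} holds for the Gaussian source with the same $\kappa$.

\section{Proofs for Examples~\ref{eg:zero} and~\ref{eg:ole}}
\label{app:examples}

By Theorem~\ref{thm:main}, it suffices to show that the targets are not freely simulable. Consider a scheme of length $1$ with no discussion.

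For Example~\ref{eg:zero}, let $f_i(\RZ_i^n):=\Pr\{\RU_i=u_i|\RZ_i^n\}$ have mean $p_i>0$. The set $T_i:=\{f_i\geq p_i/2\}$ has probability at least $p_i/2$. Apply Lemma~\ref{lem:couple} to the two marginals of $P^n$ conditioned on $T_1$ and $T_2$. The coupling $\mu$ is supported on $T_1\times T_2$, so
\[
-\log P^n(T_1\times T_2)\leq D(\mu\|P^n)\leq M\log\frac4{p_1p_2}.
\]
Hence $(u_1,u_2)$ is output with probability at least $(p_1p_2/4)^{M+1}$. This stays away from zero as the output marginals approach those of $Q$, so the error cannot tend to zero.

For Example~\ref{eg:ole}, consider the operator $f\mapsto\E[\E[f|\RZ_2]|\RZ_1]$ for one source sample. Its matrix on the lines $(a,b)$ has entry $1/q$ on the diagonal, $1/q^2$ between lines of different slopes, and $0$ otherwise. Its eigenvalues are $1$, $1/q$ and $0$. For $n$ samples, they lie in the closed set $\{0,1,q^{-1},q^{-2},\dots\}$.

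Put $\gamma:=1/\sqrt{q'}$. By the same computation, there are functions $\psi_1,\psi_2$ of unit norm under $Q$ such that the conditional expectation of either one, given the other user's symbol, is $\gamma$ times the other. Let $f_i:=\E[\psi_i(\RU_i)|\RZ_i^n]$. If the error is $\epsilon$, the secrecy terms in~\eqref{eq:err} show that
\[
\E[f_2|\RZ_1^n]-\gamma f_1\qquad\text{and}\qquad\E[f_1|\RZ_2^n]-\gamma f_2
\]
have $L^2$ norm $O(\sqrt\epsilon)$. Also $\E f_1f_2=\gamma+O(\epsilon)$, so the norm of $f_1$ stays away from zero. Thus $\gamma^2=1/q'$ is within $O(\sqrt\epsilon)$ of an eigenvalue of the self-adjoint $n$-sample operator, uniformly in $n$. If $\epsilon$ can be arbitrarily small, then $q'$ is a power of $q$.

\end{document}
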